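# How Many Concepts Does a Machine Have? Collapse and Fragmentation of Spectral Basins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *spectral basins* of a continuous state machine label each state by the leading eigenfunction of the transfer operator that is largest there in absolute value. We ask whether this partition is a property of the machine or of the rank $r$ at which the spectrum is cut. We answer for reversible diffusions on an interval, where every large $r$ is followed by a spectral gap. The partition has at most $r^2+r+1$ cells. For every non-affine analytic potential it has $(\kappa+o(1))r^2$ cells, with $\kappa$ given by an integral over planar lattices. Shallow potentials never stabilize. Deep ones, under a sign condition at the endpoints, have a finite partition that no further eigenfunction changes. For the potentials $\beta x^2/2$, the constant $\kappa$ equals $3/\pi^2$ at $\beta=0$ and tends to $1-3/\pi^2$ as $\beta\downarrow0$. For small negative $\beta$, the growth exponent drops to $2-(6\sqrt2/\pi^4+o(1))\sqrt{|\beta|}$.

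## 1 Introduction

Wyss [1] models a language model as a *continuous state machine* (CSM) and extracts a finite ontology from its transfer operator. One keeps the eigenfunctions that precede a spectral gap, and assigns each state to the one whose absolute value is greatest there. The resulting spectral basins are interpreted as the machine's concepts.

A gap need not determine where to stop. For a diffusion on an interval, the ratio of consecutive eigenvalues tends to zero, so every sufficiently large rank passes the gap test of [1]. This raises a question: *does the ontology eventually stop changing as more eigenfunctions are retained, and if not, how fast does it fragment?*

Both outcomes occur, for an arithmetic reason. After a common factor is removed, all high eigenfunctions have nearly the same amplitude. The winner at $x$ is decided by terms of order $j^{-2}$, where the amplitude correction of the $j$th eigenfunction competes with the error in approximating $x$ by a fraction $p/j$. In a flat landscape, the cells are the arcs of the Farey dissection. In a slightly concave one, the states whose labels keep changing form a fractal set of badly approximable numbers. In a deep one, finitely many eigenfunctions can beat all the others everywhere.

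Section 2 defines the machines and their cells. Section 3 states the main theorem and proves its general parts. Section 4 works out the Gaussian family. Sections 5 and 6 cover related work and open questions, and two computations are deferred to the appendices. We use the definitions of [1] but none of its theorems.

## 2 Preliminaries

We write $\|y\|$ for the distance from $y$ to the nearest integer and $\varphi$ for Euler's function. The letters $c,C$ denote positive constants.

### 2.1 Diffusion Machines

**Definition 2.1 (Diffusion machine).** Let $V$ be real analytic near $[0,1]$. Add a constant to $V$ so that $\mu=e^{-V}dx$ is a probability measure on $[0,1]$. The *diffusion machine with potential $V$* has transfer operator $P=e^{\tau\mathcal L}$, where $\tau>0$ and
$$\mathcal Lf=f''-V'f',\qquad f'(0)=f'(1)=0 .$$
Let $0=\nu_0<\nu_1<\cdots$ be the eigenvalues of $-\mathcal L$. Let $\phi_0=1,\phi_1,\dots$ be the eigenfunctions, of unit norm in $L^2(\mu)$ and with $\phi_j(0)>0$. By Sturm's theorem, $\phi_j$ has exactly $j$ zeros, all interior.

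**Remark 2.2 (Diffusions as CSMs).** Take two tokens, so that distributions over tokens form $[0,1]$. Let the decoder be the identity, let the policy draw $u$ from the time-$\tau$ law of the diffusion started at $s$, and put $T(s,u)=u$. The kernel is continuous and positive, so assumptions (A1)–(A5) of [1] hold. Generators of this form are also the small-bandwidth limits of row-normalized kernel matrices [2], like the one in the experiments of [1].

**Definition 2.3 (Labels, cells and collapse).** The *label* $\ell_r(x)$ is the least $j\in\{0,\dots,r\}$ maximizing $|\phi_j(x)|$. Its level sets are the spectral basins. By analyticity, $\ell_r$ is piecewise constant with finitely many pieces.

A *wall* is a point whose labels immediately to the left and right differ. The walls cut $[0,1]$ into $N(r)$ *cells*. The machine *collapses* if $\ell_r$ is the same function for all large $r$.

**Example 2.4 (The flat machine).** For $V=0$ and $j\ge1$ we have $\phi_j=\sqrt2\cos\pi jx$. If $r\ge4$, Dirichlet's theorem gives $1\le j\le r$ with $\|jx\|<1/4$. Thus $\phi_0$ never wins, and the label minimizes $\|jx\|$.

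Let $p/n<x<p'/n'$, with consecutive Farey fractions of order $r$. Then $p'n-pn'=1$ and $n+n'>r$. So every integer pair $(j,i)$ with $1\le j\le r$ equals $A(n,p)+B(n',p')$ for integers with $AB\le0$, and
$$|jx-i|=|A|(nx-p)+|B|(p'-n'x).$$
The label therefore changes from $n$ to $n'$ at the mediant $(p+p')/(n+n')$. This is the classical Farey dissection [3, Ch. III], and
$$N(r)=1+\sum_{n\le r}\varphi(n)\sim\frac3{\pi^2}r^2 .$$

### 2.2 Normal Form and the Unsettled Set

Put $h=V'/2$, $q=h^2-h'$ and $\psi_j=e^{-V/2}\phi_j$. The $\psi_j$ are orthonormal in $L^2(dx)$ and satisfy
$$-\psi_j''+q\psi_j=\nu_j\psi_j,\qquad \psi_j'+h\psi_j=0\ \text{ at }0\text{ and }1 .$$
The label minimizes the *deficit* $Q_j=1-\psi_j^2/2$. Define the *unsettled set*
$$E=\{x\in[0,1]: Q_j(x)\ge0\text{ for all }j\ge0\}.$$
With $\bar q=\int_0^1q$, define the *phase function* $g$ by
$$\pi^2g(0)=h(0),\qquad \pi^2g'=h(1)-h(0)+\tfrac12(\bar q-q).$$

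**Lemma 2.5 (High modes).** *Let $\delta=\|q'\|_\infty+\|q''\|_\infty+\|h\|_\infty^2$. For large $j$ we have $\nu_j=\pi^2j^2+O(1)$ and $\psi_j=\sqrt2R_j\cos\Theta_j$, where, uniformly in $x$,*
$$R_j^2=1-\frac{g'(x)}{j^2}+O(\delta j^{-3}),\qquad \Theta_j=\pi jx+\frac{\pi g(x)}j+O(\delta j^{-3}).$$
*If $V=\beta W$ with $W$ fixed and $|\beta|$ small, this holds for all $j\ge1$, with constants independent of $\beta$.*

The proof is in Appendix A. In particular, the eigenvalue ratios $e^{-\tau(\nu_{r+1}-\nu_r)}$ of $P$ tend to zero.

**Lemma 2.6 (Settled and unsettled states).**

*(a) Every $x\notin E$ has a neighbourhood on which $\ell_r$ is bounded independently of $r$. If $E=\emptyset$, the machine collapses.*

*(b) If $Q_j(x)>0$ for all $j$ at some $x$, the machine does not collapse.*

*(c) If $V$ is not affine, almost every $x\in E$ is* good, *meaning that $g'(x)>0$, $g(x)\ne0$, and for all $y$ near $x$,*
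$$Q_0(y)\ge c,\qquad Q_j(y)\ge c\,(j^{-2}+\|jy\|^2)\quad(j\ge1).\tag{1}$$

*Proof.* (a) Near $x$, some $Q_i$ is below a negative constant, whereas $Q_j\ge-C/j^2$. The second claim follows by compactness.

(b) There are $j\to\infty$ with $\|jx\|\to0$, and hence $Q_j(x)\to0$. So the infimum of the deficits at $x$ is not attained.

(c) If $g'\equiv0$, then $q$ is constant and $h(0)=h(1)$. Non-constant solutions of the autonomous equation $h'=h^2-q$ are strictly monotone, so $V$ would be affine. Thus $g$ and $g'$ have finitely many zeros.

When $z=j(jx-p)$ stays bounded, with $p$ an integer, Lemma 2.5 gives
$$j^2Q_j(x)=g'(x)+\pi^2(z+g(x))^2+O(1/j).$$
If $g'(x)<0$, the main term is negative on some nondegenerate compact interval $I$ of values of $z$, with $0\notin I$.

For almost every $x$, the partial quotients of each parity are unbounded, because the Gauss map is mixing. So $n(nx-p)$ takes arbitrarily small values of both signs along the convergents $p/n$. Replacing $(n,p)$ by $(kn,kp)$ multiplies this value by $k^2$. Hence $z\in I$ for arbitrarily large $j$, and $x\notin E$.

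Almost every $x\in E$ therefore has $g'(x)>0$ and $g(x)\ne0$, and avoids the countably many zeros of the $Q_j$. Near such a point, for large $j$,
$$Q_j\ge c(\sin^2\Theta_j+j^{-2}),\qquad \|jy\|^2\le C(\sin^2\Theta_j+j^{-2}).$$
The finitely many remaining $j$ are handled by continuity. ∎

## 3 The Rank Dependence Theorem

**Theorem 3.1 (Rank Dependence Theorem).**

**(i) (Courant-type bound)** *Every diffusion machine satisfies $N(r)\le r^2+r+1$.*

**(ii) (Fragmentation law)** *If $V$ is not affine, then*
$$\lim_{r\to\infty}\frac{N(r)}{r^2}=\kappa(V):=\int_E\Gamma\big(g'(x),g(x)\big)\,dx,$$
*where $\Gamma$ is the universal function of Definition 3.3 and $0<\Gamma\le1$. Moreover, $\kappa(V)>0$ if and only if $E$ has nonempty interior.*

**(iii) (Collapse transition)** *Let $W$ be analytic and not affine. For small $|\beta|$, the machine with potential $\beta W$ does not collapse. If $W'(0)\ge0\ge W'(1)$, it collapses for all large $\beta>0$, and the number of basins in its final partition tends to infinity with $\beta$.*

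**(iv) (Critical behaviour)** *Let $V=\beta x^2/2$. The machine does not collapse for any $\beta>0$, and*
$$\lim_{\beta\downarrow0}\kappa(V)=1-\frac3{\pi^2}.$$
*As $\beta\uparrow0$, the lower and upper limits in $r$ of $\log N(r)/\log r$, and also $2\dim_HE$, are each*
$$2-\frac{6\sqrt2}{\pi^4}\sqrt{|\beta|}+O\Big(|\beta|\log\frac1{|\beta|}\Big).$$

*Proof strategy.* We charge each wall to a nodal interval of an eigenfunction and show that no interval receives more than two charges. This proves (i). Nodal intervals are indexed by fractions, and at scale $r^{-2}$ their charges are determined by a planar lattice. Averaging over these lattices proves (ii). Part (iii) compares the spectral density at one point with the total spectral density. Part (iv) is proved in Section 4.

### 3.1 Counting Walls

A *bump* of $\psi_j$ is a component of $\{\psi_j\ne0\}$. Number the bumps $(j,0),\dots,(j,j)$ from left to right. A wall between labels $i<j$ lies inside a bump of $\psi_j$, because $|\psi_j|\ge\psi_0>0$ there. We *charge* the wall to that bump.

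**Lemma 3.2 (Two charges per bump).** *For a bump $J$ of $\psi_j$ with $j\ge1$, the set*
$$D=\{x\in J:|\psi_j(x)|>|\psi_i(x)|\text{ for all }i<j\}$$
*is an interval, possibly empty. Every wall charged to $J$ is an endpoint of $D$. If $J$ contains $0$ or $1$, it receives at most one charge.*

*Proof.* For $i<j$, the quotient $f=\psi_i/\psi_j$ satisfies
$$(\psi_j^2f')'=(\nu_j-\nu_i)\psi_j^2f\quad\text{on }J.$$
So $|f|$ has no positive interior local maximum, and $\{|f|<1\}$ is an interval. The set $D$ is the intersection of these intervals. A wall charged to $J$ has $D$ on one side and its complement on the other.

If $0\in J$, the boundary condition gives $f'(0)=0$ and $f(0)\ne0$. The equation then shows that $|f|$ is increasing. So $D$ is empty or contains $0$. The endpoint $1$ is symmetric. ∎

Thus $\psi_j$ receives at most $2(j-1)+2=2j$ charges. Summing over $1\le j\le r$ proves (i).

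### 3.2 The Fragmentation Law

Near a good point, the competitive deficits become parabolas after rescaling. We first describe the limiting configuration.

**Definition 3.3 (Lattice model).** Fix $a>0$ and $b\ne0$. For $\sigma\in(0,1)$ and irrational $\theta\in(0,1)$, let
$$\Lambda(\sigma,\theta)=\mathbb Z(\sigma,0)+\mathbb Z(\theta\sigma,1/\sigma).$$
To each $(u,v)\in\Lambda$ with $0<u\le1$, attach the parabola
$$\Pi_{u,v}(t)=\frac a{u^2}+\pi^2\Big(v+ut+\frac bu\Big)^2 .$$
Over a bounded range of $t$, only finitely many parabolas come below a given height. So their lower envelope is piecewise quadratic.

Charge each breakpoint of the envelope to whichever of its two adjacent vectors has the larger $u$. Let $w_{a,b}(\sigma,\theta)$ be the total charge of the multiples of $(\sigma,0)$, and put
$$\Gamma(a,b)=\frac6{\pi^2}\int_0^1\!\!\int_0^1w_{a,b}(\sigma,\theta)\,\sigma\,d\sigma\,d\theta .$$
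Call $(\sigma,\theta)$ *regular* if no vector has $u=1$, no two parabolas are tangent, and no three pass through one point.

**Lemma 3.4 (General position).** *For every $a>0$ and $b\ne0$, almost every $(\sigma,\theta)$ is regular.*

The proof is in Appendix B.

*Proof of Theorem 3.1(ii).*

**Step 1: Fractions.** For a reduced fraction $p/n\in[0,1]$ with $n\le r$, let $w_r(p/n)$ be the total charge of the bumps $(kn,kp)$ with $k\le r/n$. Then
$$N(r)=1+\sum_{p/n} w_r(p/n),\qquad w_r(p/n)\le2r/n .$$
In particular, fractions with $n\le\epsilon r$ contribute at most $4\epsilon r^2$.

Let $\bar p\in[0,n)$ be the inverse of $p$ modulo $n$. Kloosterman sums satisfy
$$|S(k,l;n)|\le d(n)\gcd(k,l,n)^{1/2}n^{1/2},$$
where $d$ is the divisor function [4, Cor. 11.12]. By Weyl's criterion, the pairs $(p/n,\bar p/n)$ equidistribute in the unit square as $n\to\infty$. Give mass $r^{-2}$ to each triple $(p/n,\,n/r,\,\bar p/n)$. Since $\sum_{n\le y}\varphi(n)\sim3y^2/\pi^2$, these measures converge weakly to
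$$\frac6{\pi^2}\,\sigma\,dx\,d\sigma\,d\theta .$$

We claim that for almost every $(x,\sigma,\theta)$, along every sequence of such triples converging to it with $r\to\infty$,
$$w_r(p/n)\longrightarrow\mathbf 1_E(x)\,w_{g'(x),g(x)}(\sigma,\theta).\tag{2}$$
On $\sigma\ge\epsilon$ the charges are uniformly bounded. The extended continuous mapping theorem [5, Thm. 5.5] therefore turns (2) into convergence of the integrals there. Letting $\epsilon\to0$ gives the asserted limit.

For $x\notin E$, (2) follows from Lemma 2.6(a). By Lemmas 2.6(c) and 3.4, we may now assume that $x$ is good and that $(\sigma,\theta)$ is regular for $(a,b)=(g'(x),g(x))$.

**Step 2: Localization.** Fix $k<1/\sigma$, put $j=kn$, and write the state as $p/n+z$ with $z=t/r^2$. On the bump $(j,kp)$ we have $j|z|\le\frac12+O(1/r)$. For both $i=j$ and $i=\bar p$, Lemma 2.5 gives
$$Q_i=\sin^2\big(\pi i|z|+O(1/r)\big)+O(r^{-2}).$$
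Since $\bar p/j\to\theta/k<1$, there is a fixed $T$ such that $Q_{\bar p}<Q_j$ on the part of the bump where $|t|\ge T$. So the interval $D$ of Lemma 3.2 lies in $|t|<T$.

**Step 3: Convergence to parabolas.** The vectors $(i/r,\ r(ip/n-l))$ with $i,l\in\mathbb Z$ form the lattice $\Lambda(n/r,\bar p/n)$. On $|t|\le T$, both $r^2Q_j$ and $r^2Q_{\bar p}$ are bounded.

By (1), any $i\le r$ for which $r^2Q_i$ falls below a fixed bound there has $i/r\ge c$ and $r\|ip/n\|\le C$. Only finitely many lattice vectors therefore compete. For each of them, Lemma 2.5 gives $r^2Q_i\to\Pi_{u,v}$ uniformly on $|t|\le T$. In particular,
$$r^2\Big(\min_{i<j}Q_i-Q_j\Big)\longrightarrow G:=\min_{0<u<k\sigma}\Pi_{u,v}-\Pi_{k\sigma,0}.$$
The function $G$ is strictly concave, and we may enlarge $T$ so that $G<0$ for $|t|\ge T$. Its maximum is not zero, since that would require a tangency or a triple point.

If $\max G<0$, then $D$ is eventually empty, and neither the bump nor the model vector is charged. If $\max G>0$, the endpoints of $D$ converge to the two zeros of $G$. At each zero, regularity leaves two cases:

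- Some parabola with $k\sigma<u<1$ lies strictly below $\Pi_{k\sigma,0}$. The endpoint then carries no charge.
- All such parabolas lie strictly above it. The endpoint then carries one charge.

These conclusions hold in the model and, by uniform convergence, in the machine for large $r$. This proves (2). The same argument shows that $w_{a,b}$ is constant near each regular point.

**Step 4: Bounds on $\Gamma$.** The set where a parabola lies below all those with smaller $u$ is an interval. Hence $w_{a,b}\le2\lfloor1/\sigma\rfloor$. Since
$$\int_0^12\sigma\lfloor1/\sigma\rfloor\,d\sigma=\sum_{k\ge1}k^{-2}=\frac{\pi^2}6,\tag{3}$$
we get $\Gamma\le1$.

For positivity, take a regular lattice. Each parabola is beaten for large $|t|$ by one with smaller $u$, so the envelope has a breakpoint. It is charged to a multiple of some primitive vector. Translating $t$ shears the lattice, and a suitable shear takes that vector to $(\sigma',0)$. We obtain a regular pair $(\sigma',\theta')$ with $w_{a,b}>0$, so $\Gamma>0$.

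Finally, good points are interior to $E$ by (1). So $E$ has positive measure exactly when it has nonempty interior. ∎

**Interpretation.** A single interval of unsettled states forces the largest order of growth that (i) allows. Such an interval can occur only where $g'\ge0$, and only where no low mode has amplitude above $\sqrt2$.

### 3.3 Collapse in Deep Landscapes

In a deep landscape, every state is near a turning point of some eigenfunction, and eigenfunctions are large near turning points. The following argument makes this precise without computing any of them.

**Proposition 3.5.** *Let $W$ be analytic and not affine, with $W'(0)\ge0\ge W'(1)$. For $V=\beta W$,*
$$m_\beta:=\inf_x\sup_j\psi_j(x)^2\longrightarrow\infty\qquad(\beta\to+\infty).$$

*Proof.* Otherwise, along a sequence $\beta\to\infty$, there are points $x_\beta\to x_*$ with $\psi_j(x_\beta)^2\le K$ for all $j$.

**Step 1: A pointwise inequality.** Put $U=W'^2/4$ and
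$$H=-\beta^{-2}\partial_x^2+U-\frac{W''}{2\beta},$$
with the boundary conditions of Section 2.2. Its eigenvalues are $e_j=\nu_j/\beta^2$. Expand a function $f$ in the domain of $H$ in the $\psi_j$; the series converges uniformly. For real $e$ and $\eta>0$, Cauchy–Schwarz gives
$$f(x_\beta)^2\le K\,\Sigma\,\big(\|f\|_2^2+\eta^{-2}\|(H-e)f\|_2^2\big),\qquad \Sigma=\sum_j\frac{\eta^2}{\eta^2+(e_j-e)^2}.\tag{4}$$

**Step 2: The total density.** Weyl's law states that
$$\beta^{-1}\#\{j:e_j\le s\}\to\frac1\pi\int_0^1(s-U)_+^{1/2}\,dx ,$$
and the left side is at most $C\sqrt{1+s}$ for $s\ge0$. This follows from Dirichlet–Neumann bracketing [6, §XIII.15], since changing the boundary conditions alters the count by at most two. Consequently
$$\frac\Sigma\beta\to S(\eta):=\frac{\sqrt\eta}\pi\int_0^1\Phi\Big(\frac{U-e}\eta\Big)dx,\qquad \Phi(s)=\int_0^\infty\frac{d\xi}{1+(\xi^2+s)^2}.$$
The function $\Phi$ is bounded and vanishes at $\pm\infty$. Since $U$ is analytic and non-constant, $\{U=e\}$ is finite. Dominated convergence gives $S(\eta)=o(\sqrt\eta)$ as $\eta\to0$.

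**Step 3: Test functions.** Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. After passing to a subsequence and possibly reflecting the interval, one of three cases holds.

*Case 1: $\beta\operatorname{dist}(x_\beta,\{0,1\})\to\infty$.* Take $e=U(x_*)$ and $f=\chi(\beta\sqrt\eta\,(x-x_\beta))$. For large $\beta$, the bracket in (4) is at most $C/(\beta\sqrt\eta)$, with $C$ independent of $\eta$. Thus $1\le CK\,S(\eta)/\sqrt\eta$, which fails for small $\eta$.

*Case 2: $\beta x_\beta$ is bounded and $W'(0)=0$.* The boundary condition at $0$ is $f'(0)=0$. Take $e=0$ and $f=\chi(\beta\sqrt\eta\,x)$. For small $\eta$ we have $f(x_\beta)=1$, and the same contradiction follows.

*Case 3: $\beta x_\beta$ is bounded and $W'(0)>0$.* Take $e=0$ and $f=\chi\, e^{-\beta(W-W(0))/2}$, with $\chi$ supported where $W'>0$. Near $0$, $f$ is a multiple of $\psi_0$. So it satisfies the boundary condition, and $Hf$ is exponentially small. Also $\|f\|_2^2=O(1/\beta)$ and $f(x_\beta)\ge c$. Now (4) gives $c^2\le CK\,S(\eta)$, which again fails for small $\eta$. ∎

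*Proof of Theorem 3.1(iii).* Once $m_\beta>2$, the set $E$ is empty and the machine collapses. On the final basin with label $j$ we have $\psi_j^2\ge m_\beta$, so that basin has Lebesgue measure at most $1/m_\beta$. There are therefore at least $m_\beta$ basins.

For small $|\beta|$, each of $g,g',\delta$ is $O(|\beta|)$. Hence $\psi_0^2<2$ and, for all $j\ge1$,
$$\psi_j^2/2\le(1+C|\beta|j^{-2})\cos^2\big(\pi jx+O(|\beta|/j)\big).$$
At $x=(\sqrt5-1)/2$ we have $\|jx\|\ge1/(3j)$, so every $Q_j(x)$ is positive. Lemma 2.6(b) applies. ∎

**Corollary 3.6 (Both behaviours occur in every dimension).** *On $[0,1]^d$, take the potential $\beta\sum_iW_i(x_i)$, with each $W_i$ as in Proposition 3.5. Use the product eigenfunctions, ordered by eigenvalue. The machine collapses for large $\beta>0$ and does not collapse for small $|\beta|$.*

*Proof.* A product $\prod_i|\psi^{(i)}_{j_i}(x_i)|$ is maximal over all indices exactly when every factor is. For large $\beta$, this happens within a fixed finite set of indices. For small $|\beta|$, there are points where the supremum is not attained. ∎

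## 4 The Gaussian Family

We now prove Theorem 3.1(iv). For $V=\beta x^2/2$ we have $h=\beta x/2$ and $q=h^2-\beta/2$. As $\beta\to0$,
$$\delta=O(\beta^2),\qquad g=O(|\beta|),\qquad g'=\frac\beta{2\pi^2}+O(\beta^2).\tag{5}$$

### 4.1 Convex Potentials

**Step 1: No collapse for any $\beta>0$.** We use Sonin's monotonicity device [7, §7.31]. The function $F=\psi_j'^2+(\nu_j-q)\psi_j^2$ satisfies $F'=-q'\psi_j^2\le0$. The boundary conditions and an integration by parts give
$$(\nu_j+\tfrac\beta2)\psi_j(1)^2=F(1)\le\int_0^1F=2\int_0^1(\nu_j-q)\psi_j^2-\tfrac\beta2\psi_j(1)^2<2(\nu_j+\tfrac\beta2).$$
So $Q_j(1)>0$ for every $j$, and Lemma 2.6(b) applies. This also shows that the endpoint condition in (iii) cannot be dropped.

**Step 2: The limiting constant.** For small $\beta>0$, (5) gives $R_j<1$ for all $j\ge1$. Also $\psi_0^2<2$, so $E=[0,1]$.

Fix $x>0$, an irrational $\theta$, and a $\sigma$ for which no lattice vector has $u=1$. As $\beta\downarrow0$, the parameters $(a,b)=(g'(x),g(x))$ satisfy $a\to0$ and $b^2/a\to0$. Writing $y=v+ut$, we have, uniformly over all vectors,
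$$\Pi_{u,v}=(1+o(1))(a/u^2+\pi^2y^2).$$
On a bounded range of $t$, a fixed finite set of vectors therefore competes, and their parabolas tend to $\pi^2y^2$.

Near $t=0$, only the multiples $(k\sigma,0)$ compete. With $m=b^2+a/\pi^2$,
$$\Pi_{k\sigma,0}/\pi^2=k^2\sigma^2t^2+2bt+\frac m{k^2\sigma^2}.$$
This is convex in $k$, and $k$ takes over from $k-1$ at $|t|=\sqrt m/(k(k-1)\sigma^2)$, which tends to $0$. Each $k$ with $2\le k\le\lfloor1/\sigma\rfloor$ thus receives two charges.

For $k=1$, argue as in Example 2.4. The neighbours of $(\sigma,0)$ are $(\theta\sigma,1/\sigma)$ and $((1-\theta)\sigma,-1/\sigma)$. The interval on which $(\sigma,0)$ beats all vectors with smaller $u$ converges to the interval between the two mediants. An endpoint is charged exactly when the corresponding sum vector has $u>1$. Hence
$$w_{a,b}(\sigma,\theta)\to2(\lfloor1/\sigma\rfloor-1)+\mathbf 1_{\sigma(1+\theta)>1}+\mathbf 1_{\sigma(2-\theta)>1}.$$
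By (3) and dominated convergence,
$$\kappa\to\frac6{\pi^2}\Big(\frac{\pi^2}6-1+\frac14+\frac14\Big)=1-\frac3{\pi^2}.$$

### 4.2 Concave Potentials

Let $F_K$ be the set of irrationals in $[0,1]$ whose partial quotients are all at most $K$. Its box and Hausdorff dimensions agree [8, Ch. 5], and Hensley [9] proved that
$$\dim_HF_K=1-\frac6{\pi^2K}+O\Big(\frac{\log K}{K^2}\Big).\tag{6}$$
We also use two standard facts about continued fractions [3, Chs. X–XI]:

- If $x\in F_K$, then $j\|jx\|\ge1/(K+2)$ for all $j\ge1$.
- If $i\|ix\|>1/K$ for all $1\le i\le R$, then $x$ is within $R^{-2}$ of $F_K$. Indeed, its partial quotients stay at most $K$ until the convergent denominator exceeds $R$.

**Step 1: The threshold.** Let $\beta<0$ be small and put $\rho=\sqrt{|\beta|/2}\,/\pi^2$. By (5), for all $j\ge1$,
$$Q_j=\sin^2\Theta_j-\frac{\pi^2\rho^2+O(\rho^4)}{j^2}\cos^2\Theta_j,\qquad\Theta_j=\pi jx+O(\rho^2/j).$$
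So $Q_j\ge-10\rho^2/j^2$, and for a suitable absolute constant $C_1$,
$$\begin{aligned}j\|jx\|\le\rho-C_1\rho^2&\implies Q_j\le-\rho^3/j^2,\\ j\|jx\|\ge\rho+C_1\rho^2&\implies Q_j\ge\rho^3/j^2.\end{aligned}\tag{7}$$
Also $Q_0\ge1/3$. Put
$$K_-=\lfloor(\rho+C_1\rho^2)^{-1}\rfloor-2,\qquad K_+=\lceil(\rho-C_1\rho^2)^{-1}\rceil .$$
Then $K_\pm=1/\rho+O(1)$ and $F_{K_-}\subseteq E\subseteq F_{K_+}$. From here on, constants may depend on $\beta$.

The formula for $Q_j$ also gives $c\|jx\|^2-Cj^{-2}\le Q_j\le C\|jx\|^2$. Suppose $j\ge1$ minimizes the deficit at $x$ at rank $r$. Dirichlet's theorem then yields
$$Q_j(x)\le C/r^2,\qquad\|jx\|\le C/j.\tag{8}$$

**Step 2: Lower bound.** Let $r$ be large, and suppose the closure of a cell with label $j$ meets $F_{K_-}$. By (7) and (8), $\rho^3/j^2\le C/r^2$, so $j\ge cr$. Since $\|jx\|\le C/j$ throughout the cell, its length is at most $C/r^2$. Thus $N(r)$ intervals of that length cover $F_{K_-}$, and
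$$\liminf_{r\to\infty}\frac{\log N(r)}{\log r}\ge2\dim_HF_{K_-}.$$

**Step 3: Upper bound.** Suppose a wall $x$ is charged to the bump $(j,p)$, with $R/2<j\le R$ and $R$ large. For $1\le i<j\sqrt{\rho/10}$,
$$Q_i(x)\ge Q_j(x)\ge-10\rho^2/j^2>-\rho^3/i^2 .$$
By (7), $i\|ix\|>1/K_+$ for these $i$. So $x$ is within $CR^{-2}$ of $F_{K_+}$, and by (8) so is $p/j$.

A fraction this close to $F_{K_+}$ has reduced denominator at least $cR$. It therefore arises from boundedly many pairs $(j,p)$. Distinct fractions with denominators at most $R$ are at least $R^{-2}$ apart. By Lemma 3.2, the number of these walls is at most a constant times the $R^{-2}$-covering number of $F_{K_+}$. Summing over dyadic $R$ gives
$$\limsup_{r\to\infty}\frac{\log N(r)}{\log r}\le2\dim_HF_{K_+}.$$

By (6), both bounds equal $2-12\rho/\pi^2+O(\rho^2\log(1/\rho))$. This completes the proof of Theorem 3.1. ∎

### 4.3 Summary

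Part (iii) applies to $W=-x^2/2$, so this one family displays four regimes.

| Parameter in $V=\beta x^2/2$ | Number of cells as $r\to\infty$ |
|---|---|
| $\beta$ large and negative | eventually constant |
| $\beta$ small and negative | between two powers of $r$, each with exponent slightly below $2$ |
| $\beta=0$ | $\sim(3/\pi^2)r^2\approx0.304\,r^2$ |
| $\beta$ small and positive | $\sim\kappa r^2$, with $\kappa$ near $1-3/\pi^2\approx0.696$ |

## 5 Related Work

### 5.1 Spectral Partitions

The basins are those of Wyss [1], who works at a fixed rank and gives no count of their cells. Cheng and Mishne [10] use many eigenvectors through the sum of their squares. Cheng, Mishne and Steinerberger [11] study a weighted sum of the $|\phi_j|$ and find that on an interval it detects rational numbers. That is the closest precedent we know for arithmetic arising from absolute values of eigenfunctions. To our knowledge, the dependence of the maximizing index on the rank has not been studied.

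### 5.2 Nodal Counts and Envelopes

By Sturm's theorem on linear combinations [12], $\phi_i\pm\phi_j$ has at most $\max(i,j)$ zeros. This gives $N(r)=O(r^3)$, the best bound we know to follow directly from earlier work. Theorem 3.1(i) gives the correct order. Its charging argument is the one familiar from Davenport–Schinzel sequences of order two [13], applied to bumps in place of whole functions.

### 5.3 Asymptotics and Diophantine Approximation

Expansions like Lemma 2.5 are classical [14]. We include a proof because we need uniformity down to $j=1$. The use of Kloosterman sums for local statistics of Farey fractions follows work such as that of Boca, Cobeli and Zaharescu [15]. The factor $6/\pi^2$ in the critical exponent comes from Hensley's formula [9], which is extended to all orders in [16].

## 6 Discussion

**When the ontology is intrinsic.** Compactness, ergodicity and a spectral gap do not make the basins independent of the rank. They hold for every machine considered here, including those with quadratically many cells. Depth of the landscape can make the basins independent of the rank. The final basins then do not count the wells: scaling $W$ leaves the wells fixed, while the number of basins tends to infinity.

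**Normalization.** The basins depend on how the eigenfunctions are scaled, which [1] leaves open. We have used unit norm in $L^2(\mu)$. The proof of (i) works for any scaling, but the other parts use this one.

**Open questions.** The supremum of $\kappa(V)$ lies between $1-3/\pi^2$ and $1$, and we do not know its value. For a fixed small negative $\beta$, we have not shown that $\log N(r)/\log r$ converges to $2\dim_HE$, only that the two share the expansion in (iv). In higher dimensions, collapse forces the eigenfunctions to be uniformly bounded, a restrictive property [17]. It would be interesting to know whether a diffusion on a cube can collapse when its potential is not a sum of functions of one variable.

## Appendix A: Asymptotics of the Eigenfunctions

*Proof of Lemma 2.5.* By min–max, $\nu_j/(\pi j)^2$ lies between $e^{-\operatorname{osc}V}$ and $e^{\operatorname{osc}V}$. So in both regimes of the lemma, $\omega=\sqrt{\nu_j-q}$ is comparable to $j$, the number $\delta$ is bounded, and $\omega',\omega''=O(\delta/j)$.

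**Step 1: Prüfer variables.** Write $\psi_j=A\omega^{-1/2}\cos\Theta$ and $\psi_j'=-A\omega^{1/2}\sin\Theta$, with $A>0$. Then
$$\Theta'=\omega-\frac{\omega'}{2\omega}\sin2\Theta,\qquad(\log A)'=\frac{\omega'}{2\omega}\cos2\Theta .$$
For smooth $f$, integration by parts gives
$$\int_0^xfe^{2i\Theta}=\Big[\frac{fe^{2i\Theta}}{2i\omega}\Big]_0^x+O\big(\|(f/\omega)'\|_\infty+\delta j^{-3}\|f\|_\infty\big).\tag{9}$$
Taking $f=\omega'/\omega$, we obtain
$$A=A(0)\big(1+O(\delta j^{-3})\big),\qquad\Theta=\Theta(0)+\int_0^x\omega+O(\delta j^{-3}).$$

**Step 2: The phase.** The boundary conditions and the number of zeros give
$$\Theta(0)=\arctan\frac{h(0)}{\omega(0)},\qquad\Theta(1)=\pi j+\arctan\frac{h(1)}{\omega(1)}.$$
Hence $\omega=\pi j+O(\sqrt\delta/j)$, which gives the estimate for $\nu_j$. Substituting back,
$$\arctan\frac h\omega=\frac h{\pi j}+O(\delta j^{-3}),\qquad\omega'=-\frac{q'}{2\pi j}+O(\delta j^{-3}).$$
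These determine the mean and the derivative of $\omega$, and so
$$\omega=\pi j+\pi g'/j+O(\delta j^{-3}).$$
Integrating gives the formula for $\Theta_j$.

**Step 3: The amplitude.** Since $g'=O(\sqrt\delta)$, we have $\pi j/\omega=1-g'/j^2+O(\delta j^{-4})$. Note that $h=\pi^2g$ at both endpoints. Using (9) with $f=1/\omega$ for the second integral,
$$\int_0^1\frac1\omega=\frac1{\pi j}-\frac{g(1)-g(0)}{\pi j^3}+O(\delta j^{-4}),\qquad\int_0^1\frac{\cos2\Theta}\omega=\frac{g(1)-g(0)}{\pi j^3}+O(\delta j^{-4}).$$
The two corrections cancel in $\int\psi_j^2=1$. Thus $A^2=2\pi j(1+O(\delta j^{-3}))$, and $R_j^2=A^2/(2\omega)$ has the stated form. ∎

## Appendix B: General Position of the Parabolas

*Proof of Lemma 3.4.* The condition $u=1$ defines a null set. There are countably many pairs and triples of integer coordinates, so we may fix one, giving vectors $\mathbf w_i=(u_i,v_i)$.

A tangency or triple point forces a discriminant or resultant in $t$ to vanish. This is a rational function of the lattice basis in $\mathrm{SL}_2(\mathbb R)$, and it is invariant under the shears that translate $t$. The bases of $\Lambda(\sigma,\theta)$ with $(\sigma,\theta)\in(0,1)^2$, together with their shears, fill an open set. It therefore suffices to show that the function is not identically zero on $\mathrm{SL}_2(\mathbb R)$. For this we allow any nonzero $u_i$ and complex $t$.

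With $m=b^2+a/\pi^2>0$ and $y=v+ut$,
$$\Pi_{u,v}/\pi^2=y^2+2by/u+m/u^2 .$$
This is unchanged when the vector is negated.

**Step 1: Proportional vectors.** The parabolas of distinct positive multiples $k\mathbf w$ and $l\mathbf w$ meet where $y^2=m/(klu)^2$, with $y$ and $u$ those of $\mathbf w$. These roots are simple, and they differ for different $l$. So proportional vectors alone produce no tangency or triple point.

**Step 2: Tangencies.** In the remaining cases we may assume that $\mathbf w_1$ is proportional to none of the others. The determinants $n_i=u_1v_i-u_iv_1$ are then fixed nonzero integers. Choose bases with $u_1=\epsilon\to0$ and $u_2=n_2$. If there is a third vector, then $\mathbf w_3=\lambda\mathbf w_1+(n_3/n_2)\mathbf w_2$ for a fixed $\lambda$, so $u_3=n_3+\lambda\epsilon$.

In the variable $s=y_1$ we have $y_i=(u_is+n_i)/\epsilon$. The first and $i$th parabolas meet where
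$$(u_is+n_i)^2=m-\frac{2bn_i\epsilon}{u_i}+\epsilon^2\Big(s^2-\frac m{u_i^2}\Big).\tag{10}$$
As $\epsilon\to0$, this becomes $n_i^2(s+1)^2=m$, which has simple roots. So the discriminant is not identically zero.

**Step 3: Triple points.** Suppose that (10) has a common root $s$ for $i=2,3$ and all small $\epsilon$. The limit forces $n_3=\pm n_2$. Negating $\mathbf w_3$ if necessary, assume $n_3=n_2=n$. Then $\lambda\ne0$, since $\mathbf w_3\ne\pm\mathbf w_2$.

Subtracting the two equations and dividing by $u_3-u_2$ gives
$$s\big((u_2+u_3)s+2n\big)=\frac{2bn\epsilon}{u_2u_3}+O(\epsilon^2).$$
The root $s$ is bounded, and $s+1$ stays away from zero. Hence $s=b\epsilon/n^2+O(\epsilon^2)$. Substituting in (10) for $i=2$ yields
$$n^2+2b\epsilon=m-2b\epsilon+O(\epsilon^2),$$
which is impossible because $b\ne0$. ∎
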